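# A short proof of the asymptotic normality of minimum C-divergence estimators under discrete models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Maji, Ghosh, Basu and Pardo (2019) that, in a regular discrete model, the minimum C-divergence estimating equation has a consistent and asymptotically normal sequence of roots. The proof rests on a difference quotient, dominated convergence and the contraction principle. It needs no Hellinger residuals, no third derivative of the divergence and no second derivative of the function $K$ that adjusts the residuals. We keep the original conditions on the model and allow any tuning parameter $\alpha>-1$. The boundedness condition on the derivatives of $K$ is taken, as in the disparity literature, to hold on all of $[-1,\infty)$, and only a weaker condition is actually used. If the bounds are imposed at the population residuals alone, as the original wording has it, we show by an example that the conclusion can fail. Our argument also gives strong consistency and local uniqueness of the root.

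**Keywords** Asymptotic normality · C-divergence · Contraction principle · Discrete model · Generalized power divergence

## 1 Introduction

Density-based minimum distance methods are especially convenient for count data, because the relative frequencies estimate the true density without any smoothing. Their large sample theory is less convenient. When the support is infinite, almost all cells are empty at every sample size, and the empirical Pearson residuals need not be uniformly close to their limits. See Simpson (1987), Lindsay (1994) and Basu et al. (2011) for the background to this problem.

Maji et al. (2019) studied the C-divergence family, which contains the disparities, the density power divergences and the S-divergences. Their main asymptotic result, Theorem 4, asserts that under a discrete model the estimating equation has a consistent sequence of roots with a normal limit.

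The established route to such results is due to Lindsay (1994). It is written out for the S-divergences by Ghosh (2015) and has recently been followed by Roy et al. (2026). One bounds the error in linearizing the estimating function by squared Hellinger residuals, and controls these through moment inequalities and uniform integrability. One then finds the limit of each sum in the Hessian and bounds each sum in the third derivative. A cubic expansion on small spheres yields a consistent root, and a further expansion yields normality. Our comparisons are with Ghosh's version of this argument; we have not seen the online supplement that contains the proof of Maji et al.

In this paper, two observations replace most of that work. First, the estimating function at the best-fitting parameter is *exactly* a weighted sum of the errors in the relative frequencies. The weights involve only difference quotients that are bounded and converge in each cell, so one application of the Cauchy–Schwarz inequality linearizes the sum. Second, the Jacobian is jointly continuous in the parameter and the data density, for a suitable weighted $\ell^1$ distance. A single contraction then gives existence, uniqueness and consistency together.

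Several ingredients are borrowed. Obtaining a consistent root from a continuous Jacobian is the method of Foutz (1977); see also Clarke (1983). For finite supports, the related delta method approach is developed by Geenens et al. (2024). Domination by the square roots of the cell probabilities comes from Simpson (1987) and Lindsay (1994). González et al. (2017) also avoid third derivatives, and use $\ell^1$ continuity and generalized dominated convergence. They treat disparities at the model with a scalar parameter, assume the continuity of the second derivatives in $\ell^1$, and in their general result bound the second derivative of the residual adjustment function. Kuchibhotla and Basu (2017) study the global minimizer of a disparity, whereas we, like Maji et al., are concerned with roots.

One point about the hypotheses must be made at the outset. Maji et al. identify their Assumption (A7) with that of Basu et al. (2011), which bounds the derivatives of the residual adjustment function on the whole half-line. Their printed wording, however, asks for these bounds only at the population residuals. With that wording the theorem is false. We prove it under the half-line assumption, and indeed under a weaker one.

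Section 2 recalls the divergence and its estimating equation. Section 3 states the assumptions and the theorem, and Sect. 4 contains the complete proof. Section 5 treats the generalized power divergences and gives the counterexample to the literal wording. Section 6 concludes.

Throughout, $X_1,X_2,\ldots$ are independent observations from a probability mass function (density) $g$ on a countable set $\chi$. The relative frequency of $x$ among the first $n$ observations is $d_n(x)$, and the model is $\mathcal F=\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$. Unmarked sums run over $\chi$, and the argument $x$ is often suppressed. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\nabla$ for differentiation in $\theta$.

## 2 Background: the C-divergence and its estimating equation

Let $N$ be continuous and strictly convex on $[-1,\infty)$ and thrice differentiable on $(-1,\infty)$, with $N(0)=N'(0)=0$ and $N''(0)=1$. Let $\alpha>-1$. This covers the range $\alpha\ge0$ in the definition of Maji et al. (2019), as well as the negative values in their numerical work. For a density $d$ on $\chi$, the C-divergence is

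$$
C(d,f_\theta)=\sum N(\delta)f_\theta^{1+\alpha},\qquad \delta=\frac{d}{f_\theta}-1. \tag{1}
$$

Put $K(\delta)=(1+\delta)N'(\delta)-(1+\alpha)N(\delta)$, extended by continuity to $\delta=-1$. Then $K$ is continuously differentiable on $(-1,\infty)$, with $K(0)=0$ and $K'(0)=1$. In terms of the score $u_\theta=\nabla\log f_\theta$, define

$$
w_\theta=f_\theta^\alpha u_\theta,\qquad
A_\theta=f_\theta^\alpha u_\theta u_\theta^{\mathrm T},\qquad
B_\theta=f_\theta^\alpha\{\nabla u_\theta+(1+\alpha)u_\theta u_\theta^{\mathrm T}\},
$$

and

$$
\Psi(d,\theta)=\sum K(\delta)f_\theta w_\theta,\qquad
J(d,\theta)=\sum\{K'(\delta)\,d\,A_\theta-K(\delta)f_\theta B_\theta\}. \tag{2}
$$

Since $\nabla\delta=-(1+\delta)u_\theta$, each term of $\Psi$ is minus the gradient of the corresponding term of $C$. Likewise, each term of $J$ is minus the Jacobian of the corresponding term of $\Psi$. In a cell with $d(x)=0$ the residual does not depend on $\theta$, and $K'(\delta)d$ is read as zero.

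The minimum C-divergence estimating equation is

$$
\Psi(d_n,\theta)=0. \tag{3}
$$

The best-fitting parameter $\theta^g$ minimizes $C(g,f_\theta)$. A subscript $0$ will denote evaluation at $\theta^g$, and $\delta_0=g/f_0-1$. The matrices in the limit distribution are

$$
J_g=\sum K'(\delta_0)gA_0-\sum K(\delta_0)f_0B_0,\qquad
V_g=\mathrm{Var}_g\big[K'(\delta_0(X))w_0(X)\big]. \tag{4}
$$

As the definitions of $\theta^g$ and $J_g$ presuppose, $C(g,f_0)$ is finite and the two series in $J_g$ exist as integrals with respect to counting measure, that is, they converge absolutely.

## 3 Asymptotic properties under discrete models

The conditions on the model are those of Maji et al. (2019).

**Assumptions**

- (A1) Distinct parameters give distinct densities.
- (A2) The density $g$ and all the densities $f_\theta$ have support $\chi$.
- (A3) The point $\theta^g$ lies in an open set $\omega\subseteq\Theta$ on which $\theta\mapsto f_\theta(x)$ is thrice differentiable for each $x$. We write $u_{j\theta},u_{jk\theta},u_{jkl\theta}$ for the partial derivatives of $\log f_\theta$.
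- (A4) $J_g$ is positive definite.
- (A5) For all $j,k$, the sums $\sum g^{1/2}f_\theta^\alpha|u_{j\theta}|$, $\sum g^{1/2}f_\theta^\alpha|u_{j\theta}u_{k\theta}|$ and $\sum g^{1/2}f_\theta^\alpha|u_{jk\theta}|$ are finite for $\theta\in\omega$.
- (A6) There is a function $M$ on $\chi$, with $\sum gM<\infty$ and $\sup_{\theta\in\omega}\sum f_\theta M<\infty$, that dominates $f_\theta^\alpha|u_{jkl\theta}|$, $f_\theta^\alpha|u_{jk\theta}u_{l\theta}|$ and $f_\theta^\alpha|u_{j\theta}u_{k\theta}u_{l\theta}|$ for all $j,k,l$ and $\theta\in\omega$.

Here $M$ is the sum of the finitely many dominating functions in the original formulation. The condition on the divergence, in the form used by Lindsay (1994) and Basu et al. (2011), is the following.

- (A7) $K'(\delta)$ and $(1+\delta)K''(\delta)$ are bounded on the whole half-line.

We will need only a weaker condition.

- (A7\*) There is a constant $L$ such that, for all $\delta>-1$ and all $x\in\chi$,

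$$
|K(\delta)|+(1+\delta)|K'(\delta)|\le L(2+\delta), \tag{5}
$$

$$
|K(\delta)-K(\delta_0(x))|\le L\,|\delta-\delta_0(x)|. \tag{6}
$$

By the mean value theorem, boundedness of $K'$ alone gives (A7\*) with $L=2\sup|K'|$. In particular, (A7) implies (A7\*). The bounds on $K$ in (5) and (6) extend to $\delta=-1$ by continuity.

**Theorem 1** *Let $\alpha>-1$. Assume (A1)–(A6), together with (A7) or merely (A7\*). Then there is $r>0$ such that, almost surely, for all large $n$, Eq. (3) has exactly one root $\theta_n$ with $|\theta_n-\theta^g|\le r$. Moreover, $\theta_n\to\theta^g$ almost surely, $V_g$ is finite, and*

$$
\sqrt n(\theta_n-\theta^g)\xrightarrow{\mathcal D}N_p\big(0,\;J_g^{-1}V_gJ_g^{-1}\big).
$$

By uniqueness, any consistent sequence of roots equals $\theta_n$ with probability tending to one, and so has the same limit distribution. At the model we have $\delta_0\equiv0$, and substitution in (4) recovers Corollary 5 of Maji et al. (2019).

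**Corollary 2** *If the assumptions of Theorem 1 hold and $g=f_{\theta^g}$, then its conclusion holds with $J_g=\sum f_0^{1+\alpha}u_0u_0^{\mathrm T}$ and $V_g=\mathrm{Var}_g[f_0^\alpha(X)u_0(X)]$. In particular, the limit distribution does not depend on $N$.*

## 4 Proof of Theorem 1

Fix a closed ball $U\subset\omega$ centred at $\theta^g$. For $\theta,\theta'\in U$, write $\theta_t=\theta+t(\theta'-\theta)$. The letter $c$ denotes constants that do not depend on $x$, $\theta$ or $n$.

We use dominated convergence in the form given by Pratt (1960): if $a_k\to a$ and $b_k\to b$ pointwise, $|a_k|\le b_k$, and $\sum b_k\to\sum b<\infty$, then $\sum a_k\to\sum a$. This is Fatou's lemma applied, entry by entry, to $b_k\pm a_k$.

### 4.1 Summability

Put

$$
h_\theta=|A_\theta|+|B_\theta|,\qquad H=1+|w_0|+\sup_{\theta\in U}h_\theta .
$$

**Lemma 3** *Under the assumptions of Theorem 1, $\sum gH$ and $\sum f_0|w_0|$ are finite, and $\theta\mapsto\sum f_\theta h_\theta$ is finite and continuous on $U$.*

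*Proof* By the product rule and (A6), the first derivatives of $A_\theta$ and $B_\theta$ are bounded by $cM$, and those of $f_\theta A_\theta$ and $f_\theta B_\theta$ by $cf_\theta M$. Integration along segments gives

$$
h_\theta\le h_0+cM,\qquad
\sum|f_{\theta'}h_{\theta'}-f_\theta h_\theta|\le c\,|\theta'-\theta|\,\sup_{\tau\in U}\sum f_\tau M .
$$

The first inequality, with $g\le g^{1/2}$, (A5) and (A6), shows that $\sum gH<\infty$. By the second, it remains only to prove that $\sum f_0(|w_0|+h_0)<\infty$.

The cells with $f_0\le2g$ contribute at most $2\sum gH$. In the other cells $\delta_0<-1/2$, so that $N'(\delta_0)<0$ and

$$
N(\delta_0)\ge N(-1/2)>0,\qquad -K(\delta_0)\ge(1+\alpha)N(-1/2)>0 .
$$

The convergence of $C(g,f_0)$ and of the second series in $J_g$ therefore makes $f_0^{1+\alpha}$ and $f_0|B_0|$ summable over these cells. Finally, $s+s^2\le2+2s^3$ for $s\geq 0$, so $f_0(|w_0|+|A_0|)\le2f_0^{1+\alpha}+cf_0M$ is summable over them too. □

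We measure the distance between densities by $\|d-g\|=\sum|d-g|H$. The strong law and dominated convergence give, as in Scheffé's lemma,

$$
\|d_n-g\|=\sum(d_n-g)H+2\sum(g-d_n)^+H\longrightarrow0\quad\text{almost surely}. \tag{7}
$$

### 4.2 The Jacobian

**Lemma 4** *Under the assumptions of Theorem 1, let $d$ be a density with $\|d-g\|<\infty$. Then the series (2) converge absolutely on $U$, and*

$$
\Psi(d,\theta')-\Psi(d,\theta)=-\Big\{\int_0^1J(d,\theta_t)\,\mathrm dt\Big\}(\theta'-\theta),\qquad\theta,\theta'\in U. \tag{8}
$$

*Moreover, $\Psi(g,\theta^g)=0$, and $J(d,\theta)\to J_g$ as $\|d-g\|+|\theta-\theta^g|\to0$.*

*Proof* Note that $(2+\delta)f_\theta=d+f_\theta$. By (5), the terms of $\Psi(d,\theta^g)$ are bounded by the summable function $L(d+f_0)|w_0|$, and those of $J(d,\theta)$ are bounded by

$$
L(dH+f_\theta h_\theta). \tag{9}
$$

By Lemma 3, the sum of (9) is bounded on $U$. Integrating each term along a segment and applying Fubini's theorem, we find that the series $\Psi(d,\cdot)$ has bounded absolute sum on $U$ and satisfies (8).

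The same integration now applies to the terms of $C(g,f_\theta)$. As $\Psi(g,\cdot)$ is continuous by (8), it shows that $C(g,f_\theta)$ has gradient $-\Psi(g,\theta^g)$ at $\theta^g$. This gradient vanishes because $\theta^g$ is an interior minimum.

Finally, let $(d,\theta)\to(g,\theta^g)$ along a sequence. Since $H\ge1$, we have $d(x)\to g(x)>0$ for each $x$, so each term of $J(d,\theta)$ converges to the corresponding term of $J_g$. The bound (9) converges to $L(gH+f_0h_0)$ termwise, and by Lemma 3 also in sum. Pratt's lemma gives $J(d,\theta)\to J_g$. □

### 4.3 The estimating function at the best-fitting parameter

**Lemma 5** *Under the assumptions of Theorem 1, $V_g$ is finite, $\Psi(d_n,\theta^g)\to0$ almost surely, and $\sqrt n\,\Psi(d_n,\theta^g)\xrightarrow{\mathcal D}N_p(0,V_g)$.*

*Proof* Let $q(x)=K'(\delta_0(x))$. Let $q_n(x)$ be the slope of the chord of $K$ between $\delta_0(x)$ and $d_n(x)/f_0(x)-1$, with $q_n(x)=q(x)$ if these points coincide. By (6), $|q_n|\le L$ and $|q|\le L$. By the strong law, $q_n(x)\to q(x)$ almost surely for each $x$.

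Subtracting $\Psi(g,\theta^g)=0$ gives the exact identity

$$
\Psi(d_n,\theta^g)=\sum(d_n-g)\,q_nw_0 . \tag{10}
$$

Its norm is at most $L\|d_n-g\|$, which tends to zero almost surely by (7).

Since $nE\{d_n(x)-g(x)\}^2\le g(x)$, the Cauchy–Schwarz inequality in each cell gives

$$
\sqrt n\,E\Big|\sum(d_n-g)(q_n-q)w_0\Big|\le\sum g^{1/2}|w_0|\,\{E(q_n-q)^2\}^{1/2}\longrightarrow0. \tag{11}
$$

Indeed, the last factor is at most $2L$ and tends to zero in each cell, while $\sum g^{1/2}|w_0|<\infty$ by (A5).

We may thus replace $q_n$ by $q$ in (10), at a cost of $o_P(n^{-1/2})$. What remains is the centred mean of the independent and identically distributed vectors $q(X_i)w_0(X_i)$. Their second moment is at most $L^2\sum g|w_0|^2\le L^2(\sum g^{1/2}|w_0|)^2<\infty$, and the central limit theorem applies. □

### 4.4 The root

By Lemma 4, we can choose $r>0$ so that the closed ball $U_r$ of radius $r$ about $\theta^g$ lies in $U$ and

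$$
|I-J_g^{-1}J(d,\theta)|\le\tfrac12\qquad\text{whenever }\|d-g\|\le r\text{ and }\theta\in U_r .
$$

Put $T_n(\theta)=\theta+J_g^{-1}\Psi(d_n,\theta)$. The fixed points of $T_n$ are precisely the roots of (3). By (7) and Lemma 5, almost surely, for all large $n$,

$$
\|d_n-g\|\le r\quad\text{and}\quad|T_n(\theta^g)-\theta^g|\le r/2. \tag{12}
$$

When (12) holds, (8) shows that $T_n$ has Lipschitz constant at most $1/2$ on $U_r$, and hence maps $U_r$ into itself. By the contraction principle it has a unique fixed point $\theta_n\in U_r$. When (12) fails, define $\theta_n$ arbitrarily; measurability is automatic because $\chi^n$ is countable. Almost surely, for large $n$,

$$
|\theta_n-\theta^g|\le2|T_n(\theta^g)-\theta^g|=2|J_g^{-1}\Psi(d_n,\theta^g)|\longrightarrow0 .
$$

On the event (12), a last use of (8) gives

$$
\Psi(d_n,\theta^g)=\bar J_n(\theta_n-\theta^g),\qquad
\bar J_n=\int_0^1J\big(d_n,\theta^g+t(\theta_n-\theta^g)\big)\,\mathrm dt .
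$$

By Lemma 4 and (7), $\bar J_n\to J_g$ almost surely. Lemma 5 and Slutsky's theorem complete the proof of Theorem 1. □

**Remark 1** The proof does not use (A1). It uses (A4) only through the invertibility of $J_g$, and (A5) only at $\theta^g$. In the second and third sums of (A5), $g^{1/2}$ may be replaced by $g$.

**Remark 2** If $\chi$ is finite, neither (A7\*) nor the restriction $\alpha>-1$ is needed. Lemmas 3 and 4 are then immediate for $d$ near $g$, and (10) tends to zero term by term. The error in replacing $q_n$ by $q$ is a finite sum of terms of order $o_P(n^{-1/2})$. If $\chi$ is infinite and $\alpha\le-1$, each empty cell contributes at least $N(-1)>0$ to (1). In that case $C(d_n,f_\theta)=\infty$ for every $\theta$, and there is nothing to minimize.

## 5 Examples

### 5.1 The generalized power divergence family

Write $t=1+\delta$. The generalized power divergence (GPD) of Maji et al. (2019) corresponds to

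$$
N(\delta)=\xi_\lambda(\delta)=\frac{t^{\lambda+1}-t}{\lambda(\lambda+1)}-\frac{t-1}{\lambda+1}.
$$

For $\lambda\ne0,-1$, this gives

$$
K(\delta)=\Big(1-\frac\alpha\lambda\Big)\frac{t^{1+\lambda}-1}{1+\lambda}+\frac\alpha\lambda(t-1),\qquad
K'(\delta)=\Big(1-\frac\alpha\lambda\Big)t^\lambda+\frac\alpha\lambda. \tag{13}
$$

For $\lambda=\alpha$ we have $K(\delta)=\delta$, and (A7) holds. For $-1<\lambda<0$ with $\lambda\ne\alpha$, which includes the Hellinger distance, $K'$ is unbounded near $\delta=-1$ and (A7) fails. The weaker condition (A7\*) still applies.

**Corollary 6** *For the GPD with $\alpha>-1$ and $-1<\lambda<0$, the conclusions of Theorem 1 hold under (A1)–(A6), provided that $\inf_xg(x)/f_0(x)>0$. This proviso is automatic at the model.*

*Proof* Condition (5) follows from (13) and $t^{1+\lambda}\le1+t$. By concavity, $|t^{1+\lambda}-s^{1+\lambda}|\le s^\lambda|t-s|$ for $t\ge0$ and $s>0$. Taking $s=g(x)/f_0(x)$ gives (6). □

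For these $\lambda$, with $\lambda\ne\alpha$, the proviso is equivalent to $\sup_x|K'(\delta_0(x))|<\infty$. For this part of the GPD family, therefore, the theorem of Maji et al. holds even in its literal wording.

### 5.2 Bounds at the population residuals are not enough in general

Read literally, Assumption (A7) of Maji et al. (2019) requires only that $K$ be twice differentiable and that, for each $\theta\in\omega$,

$$
\sup_x\big\{|K'(\delta_\theta(x))|+(1+\delta_\theta(x))|K''(\delta_\theta(x))|\big\}<\infty,\qquad\delta_\theta=g/f_\theta-1. \tag{14}
$$

This need not control the very large residual produced by one observation in a rare cell.

**Proposition 7** *There is a correctly specified model satisfying (A1)–(A6) and (14), with $\alpha=0$ and $N$ a polynomial, for which Eq. (3) has no consistent sequence of roots.*

*Proof* Take $N=\xi_3$, so that $K(\delta)=\{(1+\delta)^4-1\}/4$. Let $\pi(x)=\kappa x^{-3}$ for $x\ge1$, where $\kappa<1$ is the normalizing constant. For $0<\theta<1$, put

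$$
f_\theta(0)=1-\theta,\qquad f_\theta(x)=\theta\pi(x)\quad(x\ge1).
$$

Let $g=f_{1/2}$ and $\omega=(1/4,3/4)$. The first three derivatives of $\log f_\theta$ are uniformly bounded on $\omega$. Also, $\sum g^{1/2}<\infty$ and $J_g=4$. Hence (A1)–(A6) hold. Condition (14) holds because $\delta_\theta$ takes at most two values for each $\theta$.

Since $\sum f_\theta u_\theta=0$, Eq. (3) reduces to

$$
(1-\theta)^4S_n=\theta^4d_n(0)^4,\qquad S_n=\sum_{x\ge1}\frac{d_n(x)^4}{\pi(x)^3}.
$$

Every root therefore satisfies $(1-\theta)^4S_n\le1$. The cell containing $Y_n=\max_{i\le n}X_i$ gives $S_n\ge n^{-4}Y_n^9$. For some $c>0$ we have $P(X_1>y)\ge cy^{-2}$ for all $y\ge1$, so that

$$
P(Y_n\le n^{9/20})\le\exp(-cn^{1/10}).
$$

By the Borel–Cantelli lemma, almost surely $S_n\ge n^{1/20}$ for all large $n$. Every root is then at least $1-n^{-1/80}$, whereas $\theta^g=1/2$. □

## 6 Conclusion

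Under (A1)–(A6) and (A7\*), the limit theory of the minimum C-divergence estimating equation in discrete models reduces to the envelope (9), the inequality (11) and one contraction. The argument proves the theorem of Maji et al. (2019) under the standard half-line form of their condition on $K$, whether or not the model is correct. It also gives strong consistency and local uniqueness, and it covers the generalized power divergences with $-1<\lambda<0$ when $g/f_{\theta^g}$ is bounded away from zero. Proposition 7 shows that, on an infinite support, control of $K$ beyond the population residuals cannot simply be dropped.
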